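# Lifelong Reinforcement Learning at the Metric Entropy Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much an agent can gain from the similarity of successive Reinforcement Learning (RL) tasks when it knows nothing about that similarity. The agent plays $K$ episodes in each task of an arbitrary sequence of tabular MDPs. If the tasks split into $m$ groups of diameter $\epsilon$, we show that regret $K\epsilon+\sqrt{mK}$ per task is attainable, up to logarithmic factors and an additive term polylogarithmic in $K$. This rate is optimal whenever it improves on learning from scratch. One algorithm attains it for all $m$ and $\epsilon$, with no separation assumption, and falls behind learning from scratch by at most a constant per task on average. It needs quasi-polynomially many tasks, and with about $K^{j+5}$ tasks it loses a factor $m^{1/j}$. The method also covers linear bandits, where we prove that a trade-off of this form is unavoidable.

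## 1 Introduction

In Lifelong RL an agent meets tasks one after another and tries to reuse what it has learned. Lecarpentier et al. (2021) showed that value functions are Lipschitz with respect to a pseudometric between MDPs. They used this to transfer value bounds without weakening the guarantee of learning from scratch. Their analysis leaves two questions open. How large a speed-up does a given amount of similarity permit? Can an agent obtain it without prior knowledge of the tasks?

The obstacle is that source tasks are as short as target tasks. With $S$ states, $A$ actions and horizon $H$, a task of $K$ episodes can in general be solved only to accuracy $\sqrt{SAH/K}$. An agent that knew the $m$ groups could aim for accuracy $\epsilon+\sqrt{m/K}$, which may be far smaller. Reaching it requires pooling data across tasks. To pool correctly, the agent must decide which tasks are close at a precision to which it cannot learn any one of them.

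We show that this can be done. Section 3 states the resulting regret bound in terms of the covering number of the task sequence. It also gives the minimax rate $K^{(D+1)/(D+2)}$ for unknown Lipschitz families with $D$ parameters. Section 4 presents the algorithm, which learns a short list of *landmark policies* whose returns suffice to compare tasks. Section 5 gives lower bounds on the regret and on the number of tasks.

## 2 Background and Related Work

A task is an episodic MDP with $S$ states, $A$ actions, horizon $H$ and a fixed initial state $s_1$. At each triple $x=(h,s,a)$ it draws a reward in $[0,1]$ with mean $R_x$ and, independently, a next state from $T_x$. The *return* of an episode is its total reward divided by $H$. Let $\Pi$ be the set of the $A^{SH}$ deterministic Markov policies. Write $V_M(\pi)\in[0,1]$ for the expected return of $\pi$ in $M$, and $V_M^*=\max_\pi V_M(\pi)$.

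An arbitrary sequence $M_1,\dots,M_N$ is fixed in advance. The agent plays $K$ episodes in each task. It knows $S,A,H,N,K$ and is told when the task changes. Its regret is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^N\sum_{k=1}^K\big(V^*_{M_t}-V_{M_t}(\pi_{t,k})\big).$$
A *baseline* is any single-task algorithm restarted on each task, and $\mathrm{Reg}_{\rm base}$ is its regret on the same sequence. The algorithm analyzed by Zhang et al. (2024) gives $\mathrm{Reg}_{\rm base}/N=\tilde O(\sqrt{SAHK})$. Throughout, $\tilde O$ and $\tilde\Theta$ hide powers of $\log(SAHNK)$, and $C$ denotes a universal constant.

Brunskill and Li (2013, 2015) prove gains from transfer when tasks come from a finite set. They assume a known gap between distinct tasks, a bounded diameter, and tasks long enough to be identified. Nguyen and Mehta (2023) treat adversarial sequences from a finite set, also under separation. Zhang and Wang (2021) allow approximate similarity, for a single group of known diameter. The LRMax algorithm of Lecarpentier et al. applies to any task set, but its guarantee does not give a rate in terms of the geometry of that set.

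The closest rates are those of Ye et al. (2023) and, with covering numbers and constraints, Ni and Kamgarpour (2026). Both bound the regret on a test task after a separate training stage. Ye et al. solve each training task to accuracy about $1/\sqrt K$, which can take $SAH$ times more episodes than a task provides here.

For multi-armed bandits, Azar et al. (2013) learn a finite set of models by the method of moments. Azizi et al. (2022) assume only $m$ optimal arms. They obtain regret $\tilde O(m\sqrt{mK})$ per task, or $\tilde O(\sqrt{mK})$ under an identifiability condition. The number of tasks they need grows polynomially with the number of arms, so treating policies as arms would require exponentially many tasks.

Our proofs borrow several ideas. Evaluating all policies on one sampled scenario goes back to Kearns et al. (1999) and Ng and Jordan (2000). We use the stage-based updates of Zhang et al. (2020) and the random probing of tasks of Brunskill and Li (2015). The factor $m^{1/j}$ from moments of order $j$, and lower bounds by moment matching, are familiar in mixture learning (Diakonikolas et al. 2018; Hopkins and Li 2018; Kothari et al. 2018). Our count of landmarks adapts the girth argument for graph spanners (Althöfer et al. 1993).

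## 3 Metric Entropy of a Task Sequence

We compare tasks through the values they assign to policies.

**Definition 1.** The *value pseudometric* is
$$\rho(M,\bar M)=\max_{\pi\in\Pi}|V_M(\pi)-V_{\bar M}(\pi)|.$$
The *covering number* $\mathcal N(\epsilon)$ is the least number of groups of $\rho$-diameter at most $\epsilon$ into which $M_1,\dots,M_N$ can be split.

Telescoping over the $H$ steps gives
$$\rho(M,\bar M)\le\max_x\Big(|R_x-\bar R_x|+\tfrac H2\|T_x-\bar T_x\|_1\Big).$$
The term in parentheses is the pseudometric between models of Lecarpentier et al. with a constant weight. Our upper bounds therefore also hold for covering numbers in that distance.

**Theorem 1 (Regret at the metric entropy rate).** *Fix a baseline and an even integer $j\ge2$. Suppose that $K\ge4j$ and*
$$N\ge 3K^{j+5}\log\big(2jA^{SH}N^2K^2\big).$$
*There is an algorithm such that, for every task sequence and every $\epsilon\ge0$,*
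$$\frac{\mathrm{Reg}}N\le C\,\mathcal N(\epsilon)^{1/j}\log K\,\Big(K\epsilon+\sqrt{\mathcal N(\epsilon)K\log N}+jSAH^3\log^2(SAHK)\Big),$$
*and also $\mathrm{Reg}\le\mathrm{Reg}_{\rm base}+3N$.*

Proofs are in the Appendix. The size of the MDP appears explicitly only in the last term, which grows polylogarithmically with $K$. No task needs to occur twice, and groups may be arbitrarily close to one another. Taking $j$ logarithmic removes the factor $\mathcal N(\epsilon)^{1/j}$ and gives the minimax rate.

**Corollary 1 (Minimax regret).** *Let $S\ge4$, $A\ge2$ and $H\ge3\log_2S$. Let $N,K$ satisfy the conditions of Theorem 1 with $j=2\lceil\log_2(SAH)\rceil$, for which $K^{O(\log (SAH))}$ tasks suffice.*

*(i) Suppose $m\ge2$ and $K\epsilon+\sqrt{mK}\ge SAH^3$. Over sequences with $\mathcal N(\epsilon)\le m$, the minimax regret per task is*
$$\tilde\Theta\Big(\min\big\{K,\ \sqrt{SAHK},\ K\epsilon+\sqrt{mK}\big\}\Big).$$

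*(ii) Fix $D\ge1$ and suppose $K^{(D+1)/(D+2)}\ge SAH^3$. Consider sequences $M_t=M(\theta_t)$, where the $\theta_t\in[0,1]^D$ are unobserved and $M(\cdot)$ is an unknown 1-Lipschitz map from $\ell_\infty$ to $\rho$. With constants depending on $D$, the minimax regret per task is*
$$\tilde\Theta\Big(\min\big\{\sqrt{SAHK},\ K^{(D+1)/(D+2)}\big\}\Big).$$

*A single algorithm attains all these rates without knowing $m$, $\epsilon$ or $D$.*

## 4 Transfer Using a Learned Metric

Pooling data across tasks requires three things:

- **C1.** Each task yields an estimate of all policy values whose error averages out across tasks.
- **C2.** Tasks can be compared within $K$ episodes.
- **C3.** A faulty comparison rule can be detected and repaired, and few repairs are needed.

Section 4.1 provides C1. Section 4.2 describes the comparison rule and its repair, and Section 4.3 gives the guarantees. The last two apply to any family of tasks with a finite policy set $\Pi$ and returns in $[0,1]$.

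### 4.1 A Nearly Unbiased Sketch of a Task

**Definition 2.** For $B\ge1$, a *$(\tau,b,B)$-sketch* is a procedure that plays at most $\tau$ episodes in a task $M$ and returns a function $X:\Pi\to[-B,B]$. It must satisfy $|\mathbb EX(\pi)-V_M(\pi)|\le b$ for every $M$ and $\pi$.

A sketch may be very noisy. What matters is its bias, which can decay much faster than the estimation error.

**Proposition 1 (Sketching a tabular MDP).** *For every $n\ge1$, tabular MDPs admit a $(2n,b,1)$-sketch with*
$$b=508\,SAH^3\log^2(2SAHn)/n.$$

The procedure explores, then records one fresh transition at each triple it can reach. It evaluates every policy in the resulting deterministic MDP.

Two other sketches are immediate.

- One uniformly random episode with importance weighting is a $(1,0,A^H)$-sketch. Using it removes the last term of Theorem 1 and multiplies the required number of tasks by $A^{2Hj}$.
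- In a finite-armed linear bandit whose arms span $d$ dimensions, choose $d$ arms of maximal determinant. Every arm $a$ is a combination of these with coefficients $c_i(a)\in[-1,1]$ (Awerbuch and Kleinberg 2008). Pull a uniformly chosen one, say the $i$-th, and return $X(a)=d\,c_i(a)\cdot\text{reward}$. This is a $(1,0,d)$-sketch.

### 4.2 The Landmark Transfer Algorithm

The algorithm keeps a list of *landmark* policies. The *profile* of a task is the vector of empirical returns of the landmarks. Tasks with close profiles are placed in the same *cell*.

Each member $t$ of a cell contributes $j$ independent sketches $X_{t,1},\dots,X_{t,j}$. Let $\mu_k(\pi)$ be the cell average of $X_{t,1}(\pi)\cdots X_{t,k}(\pi)$, with $\mu_0=1$. Set
$$\mu=\mu_1,\qquad Z(\pi)=\sum_{k=0}^j\binom jk(-\mu(\pi))^{j-k}\mu_k(\pi).$$
The function $\mu$ is the transferred value estimate. The statistic $Z(\pi)$ estimates the $j$-th central moment of the value of $\pi$ across the cell. A large $Z(\pi)$ shows that $\pi$ distinguishes tasks that the landmarks confuse, without revealing which tasks they are. In that case $\pi$ becomes a landmark.

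The algorithm also keeps a *level* $\kappa$, its current guess of the number of groups. Its parameters are
$$\lambda=\log(NK^3),\qquad \Lambda=\log(2j|\Pi|N^2K^2),\qquad n_0=\lceil2\Lambda(B^2K)^j\rceil,$$
$$r=r(\kappa)=b+2\sqrt{\kappa\lambda/K},\qquad G=G(\kappa)=18\log_2(2\kappa).$$

> **Algorithm 1: Landmark Transfer**
>
> *Input:* $N$, $K\ge4$, an even $j\ge2$, a baseline, and a $(\tau,b,B)$-sketch with $j\tau\le K/2$.
>
> Start with $\kappa=1$, no landmarks and no cells. Before each task, toss a coin with heads probability $1/K$.
>
> **Heads: probe the task.**
> 1. Play each landmark for $\lfloor K/(4\kappa)\rfloor$ episodes to obtain the profile.
> 2. Put the task in the first cell whose founder's profile is within $3r$ of its own in sup norm. If there is none, the task founds a new cell. Empty profiles are at distance zero.
> 3. Draw $j$ independent sketches and update this cell. Play any remaining episodes arbitrarily.
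> 4. If the cell has at least $n_0$ members and $Z(\pi)>(Gr)^j$ for some $\pi$, append one such $\pi$ to the landmarks and delete all cells.
> 5. If there are $2\kappa$ landmarks or more than $\kappa$ cells, delete all landmarks and cells, and double $\kappa$ unless it would then exceed $K/4$.
>
> **Tails: exploit.** Each cell proposes one maximizer of its $\mu$ as a *candidate*. A two-armed Exp3 algorithm, run across the tails tasks, chooses between:
> - running the baseline;
> - running the bandit algorithm MOSS with the candidates as arms, or playing any policy if there are none.
>
> Exp3 receives the average return of the task as its reward.

### 4.3 Regret Guarantees

Lemma 1 in the Appendix defines an event $\mathcal E$, of probability at least $1-2/K^2$, on which all profiles and cell statistics are accurate. The first result shows that the repairs stop.

**Proposition 2 (Few landmarks).** *On $\mathcal E$, step 5 is never triggered at a level with $\kappa\ge\mathcal N(\epsilon)$ and $r(\kappa)\ge\epsilon$.*

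Each landmark separates a new pair of groups, which alone would allow quadratically many. The proof shows that these pairs form a graph without short cycles, so their number is linear. This is what allows a whole profile to be measured in one task at the optimal accuracy.

The second result shows that a cell that passes step 4 gives accurate values for all policies at once.

**Proposition 3 (Value transfer).** *On $\mathcal E$, the following holds between any two tasks. If a cell has $n$ members, and $k\ge n_0$ of them are within $\epsilon$ of a task $M$, then*
$$\max_\pi|V_M(\pi)-\mu(\pi)|\le\epsilon+b+2Gr\,(n/k)^{1/j}.$$

Summing these errors along the sequence gives the general bound.

**Proposition 4 (Regret).** *If $N\ge K^5n_0$, then on every sequence Algorithm 1 satisfies $\mathrm{Reg}\le\mathrm{Reg}_{\rm base}+3N$ and, for every $\epsilon\ge0$,*
$$\frac{\mathrm{Reg}}N\le C\,\mathcal N(\epsilon)^{1/j}\log K\,\Big(K\epsilon+\sqrt{\mathcal N(\epsilon)K\log N}+Kb\Big).$$

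Theorem 1 is Proposition 4 applied to the sketch of Proposition 1 with $n=\lfloor K/(4j)\rfloor$.

## 5 Lower Bounds

The regret rate is matched by a standard construction (Auer et al. 2002; Domingues et al. 2021).

**Proposition 5 (Regret lower bound).** *Let $S\ge4$, $A\ge2$ and $H\ge3\log_2S$. There is an integer $k_0\ge\max\{2,SAH/32\}$ with the following property. Let $2\le k\le k_0$ and $0\le\delta\le\frac18\min\{1,\sqrt{k/K}\}$. There are $k$ MDPs at pairwise distance at most $\delta$ such that every agent has $\mathrm{Reg}\ge NK\delta/16$ on some sequence of them.*

The next result concerns the factor $\mathcal N(\epsilon)^{1/j}$. In the generality of Proposition 4, no polynomial number of tasks removes it.

**Theorem 2 (The trade-off is necessary).** *Fix an integer $j\ge1$. For every large enough $m$, with $K=m^2$, there is a linear bandit of dimension at most $2K^3$ with $K^{O(j)}$ arms and the following property. For every $N\le K^j$ and every agent, some task sequence has $\mathcal N(\epsilon)\le m+1$ at a scale with $K\epsilon=O_j(\sqrt{mK\log K})$, and yet*
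$$\frac{\mathrm{Reg}}N\ge\frac1{10}\,m^{1/(4j)}\sqrt{mK}.$$

For this class and $N=K^j$, Proposition 4 applies with any even order $j'\ge2$ such that $7j'+6\le j$, once $m$ is large. For fixed $j\ge20$, the best possible loss relative to the entropy rate is therefore $m^{\Theta(1/j)}$, up to logarithms.

## 6 Conclusion

We have shown that the covering number of a task sequence determines how much transfer can achieve in the worst case, and that an agent can achieve this without prior knowledge. The algorithm learns how to compare tasks as it goes, and pools data from tasks that it could not solve individually to the required accuracy.

The result has four limitations. The term $SAH^3$ leaves very short tasks open, unless the horizon is bounded. Theorem 2 concerns linear bandits, and we do not know whether tabular MDPs also need superpolynomially many tasks to reach the exact rate. Protection against negative transfer holds on average over the sequence, not on each task. Finally, Algorithm 1 maximizes $\mu$ and $Z$ over $\Pi$, and we give no efficient way of doing so.

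# Appendix

## A Proof of Proposition 1

Put $\ell=2\log(2SAHn)$. The procedure has two phases of $n$ episodes.

**Exploration.** Keep a table $U(x)$, initially equal to 1. Write $U_h(s)=\max_aU(h,s,a)$ and $U_{H+1}=0$. Let $U^k$ be the table at the start of episode $k$, and play a policy $\pi_k$ that is greedy for it.

Split the visits to each triple $x=(h,s,a)$ into stages of lengths $e_1=H$ and $e_{i+1}=e_i+\lfloor e_i/H\rfloor$. A visit in episode $k$ with next state $s'$ records $Y=U^k_{h+1}(s')$. After an episode that completes a stage of length $e_i$, set
$$U(x)\leftarrow\min\Big\{U(x),\ \frac{(1+1/H)\sum Y+2H\ell}{e_i}\Big\},$$
where the sum is over that stage. From now on $U$ denotes the final table. Call $x$ *covered* if $U(x)<1$.

**Replay.** Play $\pi_1,\dots,\pi_n$ again. At each triple, record the reward and next state of its first visit in this phase. Give unvisited triples reward 0 and an arbitrary next state. Let $X(\pi)\in[0,1]$ be the return of $\pi$ in this deterministic MDP.

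*Step 1: $U_1(s_1)$ is small.* Let $W_h=\sum_kU^k_h(s^k_h)$. By greediness, this is the sum of the table entries of the triples visited at step $h$.

The first stage of a triple cont
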